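# Private Federated Convex Optimization Without Knowing Who Comes Next: The Limits of Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Federated Learning (FL), noise cancellation lets a returning machine withdraw the noise it added earlier. One noise vector remains for each of the $M$ machines, which costs a factor of $\sqrt M$ relative to a trusted server. We ask how much of this factor can be removed with secure aggregation, a trusted setup and arbitrary cryptography. Suppose that $m$ random machines participate in each of $T$ rounds, and that $c$ machines, fixed in advance, collude with the server. As long as the expected number of distinct participants stays below $c$, every protocol pays, up to logarithmic factors, for $\min\{T,\,mT(1-m/M)^T\}$ noise vectors. This holds even if the adversary is efficient and 99% of the machines are honest. The threshold is sharp: just above it, the trusted-server rate is attainable. The cause is that future participants are unknown, since announcing them one round early also restores the trusted-server rate.

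## 1. Introduction

Federated Learning (FL) trains a shared model on data that stays with many machines. Differential Privacy (DP) limits what this process reveals about any single sample. In large systems only a small *cohort* of machines is online in each round, a situation known as *partial participation*.

Reshef & Levy (2025) study smooth convex FL in which each of $T$ rounds has a fresh random cohort of $m$ out of $M$ machines. With $n=mT$ samples, dimension $d$ and privacy level $\rho$, their privacy term is $\sqrt d/(\rho n)$ for a *trusted server*. For an *untrusted server* it is $\tilde O(\sqrt{Md}/(\rho n))$. In the second algorithm each machine cancels its own previous noise when it returns, and the factor $M$ counts the noise vectors that remain.

The lower bounds behind the optimality of this rate require each machine's messages to be private on their own. However, the algorithm uses only sums of messages, and machines that share keys could cancel each other's noise. Under full participation, standard cryptography removes the factor $\sqrt M$ in this way. This raises a question: *under partial participation, how much of the noise can be cancelled by any means, without trusting the server?*

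We allow arbitrary correlated keys, unlimited memory and communication, and ideal secure computation inside every cohort. The adversary is weak. It consists of the server and $c$ machines that follow the protocol and are chosen before the schedule is drawn. Define $T^*$ and $\Gamma$ by

$$\Big(1-\frac mM\Big)^{T^*}=1-\frac cM,\qquad \Gamma=\min\Big\{T,\ n\Big(1-\frac mM\Big)^T\Big\}. \tag{1}$$

Thus $T^*$ is the time at which the expected number of distinct participants reaches $c$. Our main result is that, before this time, every protocol has privacy term $\tilde\Omega(\sqrt{\Gamma d}/(\rho n))$.

Together with matching protocols, this gives the following rates for fixed $\beta\in(0,1)$, fixed $\gamma\in(0,\frac12)$ and large $M$.

| Colluders | Rounds | Optimal privacy term |
|---|---|---|
| $c=\beta M$ | $T+1\le(1-2\gamma)T^*$ | $\Theta\big(\sqrt{Td}/(\rho n)\big)$ |
| $c=\beta M$ | $T\ge(1+2\gamma)T^*$ | $\Theta\big(\sqrt d/(\rho n)\big)$ |
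| $c=M-1$, linear losses | any $T$ | $\tilde\Theta\big(\sqrt{(1+\Gamma)d}/(\rho n)\big)$ |

In the first row, independent noise in every round is optimal, so no form of cancellation gains more than a constant. The last row is the threat model of Reshef & Levy. When each machine participates $k=n/M\ge1$ times on average and $m\ll M$, cryptography can reduce their privacy term by a factor of roughly $\sqrt{\max\{m,e^k\}}$, and no more.

The proof rests on the fact that the colluders could themselves have been the future participants. They can therefore finish the protocol privately from any round. Our main technical step shows that having a second simulated cohort in a small fraction of the rounds suffices to isolate the contribution of every real round.

**Related Work.** Lower bounds for untrusted servers, such as those of Lowy & Razaviyayn (2023) and Auddy et al. (2026), impose privacy on each machine's messages. Beimel et al. (2008) prove information-theoretic bounds for protocols with few private channels, and show that cryptography evades them. Our bound allows all pairwise keys and holds against efficient adversaries.

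Secure aggregation (Bonawitz et al., 2017) hides the individual messages within one round. The works closest to ours are Ball et al. (2024) and Bienstock et al. (2025). They obtain trusted-server accuracy by passing secret state from each cohort to the next, whose members must be known at the time of the handover. We show that without such knowledge this accuracy is impossible before time $T^*$.

For a single round with missing machines, Chan et al. (2012), building on Shi et al. (2011), obtain error of roughly the square root of the number of absentees. Vithana et al. (2024) study correlated Gaussian noise in that setting. We know of no earlier lower bound of our kind for general multi-round cryptographic protocols.

We use fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the decomposition of Efron & Stein (1981). Letting corrupt parties continue an execution privately is an established idea. It appears in residual-function attacks (Halevi et al., 2011), coin flipping (Berman et al., 2014) and consensus with sleeping parties (Pass & Shi, 2017). Our conclusion also resembles the collapse of pan-privacy under repeated intrusions (Amin et al., 2020), although our adversary never sees the state of an honest machine.

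## 2. Preliminaries

**Notations:** We write $p=m/M$, $n=mT$ and $k=pT$, and assume $m\le M/2$ and $1\le c\le M-1$. The number of times machine $i$ participates in rounds $1,\dots,t$ is $N_{t,i}$.

### 2.1 Federated Learning

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D$. Samples lie in a finite set $\mathcal Z$, and every loss $f(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth. Put $S=G+2LD$.

Machine $i$ has i.i.d. samples $z_{1,i},\dots,z_{T,i}\sim\mathcal D_i$, and receives $z_{t,i}$ only if it participates in round $t$. The objective and the excess loss are

$$f(x)=\frac1M\sum_{i=1}^M\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad \mathcal R=\mathbb E f(x_{\rm out})-\min_{\mathcal K}f .$$

The *schedule* $\mathcal M=(\mathcal M_1,\dots,\mathcal M_T)$ consists of independent uniform $m$-subsets of $[M]$. A **protocol** has three parts.

1. **Setup.** A dealer, who knows neither the data nor the schedule, draws a public string and a private state for each machine from an arbitrary joint distribution. The dealer then leaves.
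2. **Round $t$.** The cohort $\mathcal M_t$ is revealed. A publicly known randomized function receives the public history, together with the states and fresh samples of the cohort. It returns a public message and new states for the cohort. Its coins and intermediate values stay hidden. All other machines are offline.
3. **Output.** The server computes $x_{\rm out}\in\mathcal K$ from the public history.

This covers the untrusted-server algorithm of Reshef & Levy, public-key infrastructure, and any interaction between a cohort and the server. The round function has no long-term secret of its own, since that would make it a trusted server.

### 2.2 Differential Privacy

The *view* of a coalition $C\subset[M]$ consists of the schedule, the public history, and all samples and states ever held by machines in $C$. Two datasets are *neighbors* if they differ in one sample of a machine outside $C$. The view is $\rho^2/2$-zCDP if its Rényi divergence of every order $\alpha>1$ between neighbors is at most $\alpha\rho^2/2$ (Bun & Steinke, 2016).

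**Definition 2.1.** A protocol is *$(\rho,\delta,c)$-private* if, for every fixed $C$ with $|C|\le c$, the view is $\rho^2/2$-zCDP conditionally on each schedule outside a set of probability at most $\delta$. This set may depend on $C$.

The parameter $\delta$ lets a protocol ignore unlikely events, such as a fully corrupt cohort. Our lower bound uses privacy only through the following inequality (proof in Appendix B).

**Lemma 2.2.** *Let $\rho\le1$, let $V,V'$ be the views on neighboring datasets, and let $A$ take values in $[-1,1]$. Then*

$$\mathbb EA(V)\le \mathbb EA(V')+2\rho\,\mathbb E\sqrt{\mathbb E[A(V')^2\mid\mathcal M]}+2\delta .$$

*The same holds if the view is $(\epsilon,\delta)$-DP with $\epsilon=\rho$, where probabilities include the draw of the schedule. In that case the DP inequality is needed only for the two tests that accept with probabilities $\max\{A,0\}$ and $\max\{-A,0\}$.*

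The last sentence lets the lemma apply to computational DP (Mironov et al., 2009) whenever $A$ is efficiently computable.

### 2.3 Known Upper Bounds

**Trusted server** (Reshef & Levy, 2025, Theorems F.1 and F.2). There is a trusted-server algorithm whose iterates are $\rho^2/2$-zCDP for every schedule, and for which

$$\mathcal R=O\Big(SD\Big(\frac1T+\frac1{\sqrt n}+\frac{\sqrt d}{\rho n}\Big)\Big). \tag{2}$$

The only secret it keeps between rounds is a vector $q_t$ with $\|q_t\|\le ST$.

**Stochastic gradients** (Dekel et al., 2012). Given $T$ conditionally unbiased gradient estimates of variance at most $v$, averaged projected SGD has $\mathcal R=O(LD^2/T+D\sqrt{v/T})$.

## 3. The Fingerprinting Technique

Our hard instance is the standard one. Let $\mathcal K=[-r,r]^d$ with $r=D/(2\sqrt d)$, and let $f(x;z)=-G\langle x,z\rangle/\sqrt d$. On every machine, $z\in\{\pm1\}^d$ has independent coordinates with mean $\theta\in[-\frac12,\frac12]^d$. Write $\Phi=x_{\rm out}/r\in[-1,1]^d$.

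For weights $w\in[0,1]^d$, with $\odot$ the coordinatewise product, define

$$\zeta_{s,i}=\mathbb I\{i\in\mathcal M_s\}\ w\odot(z_{s,i}-\theta),\qquad \Sigma=\sum_{s,i}\mathbb E\langle\Phi,\zeta_{s,i}\rangle .$$

Thus $\Sigma$ is the total correlation of the output with the data, and accuracy forces it to be large. The next lemma is a rescaled form of those in Kamath et al. (2019) and Attias et al. (2024) (proof in Appendix C).

**Lemma 3.1.** *If $\Sigma\le\Lambda$ for all $\theta$ and $w$, then some $\theta$ has $\mathcal R\ge\frac{GD}{16}\min\{1,d/\Lambda\}$.*

Privacy of the output alone gives $\Sigma\lesssim\rho n\sqrt d$, which yields the trusted-server lower bound. We aim to gain a further factor of $\sqrt\Gamma$.

## 4. Our Approach

Fix $\theta$ and $w$. Let $X_0$ contain the coins of the dealer and of the output step. Let $X_t$ contain $\mathcal M_t$, the samples $(z_{t,i})_{i\in[M]}$ and the coins of round $t$. These variables are independent, and $\Phi=\Phi(X_0,\dots,X_T)$.

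### 4.1 Challenge of Hidden State

We would like to split $\Phi$ into $T$ increments whose squared norms sum to $O(d)$, and apply privacy to each increment separately. Two natural attempts fail.

**Alternative 1:** Use the increments of the martingale $\mathbb E[\Phi\mid X_0,\dots,X_t]$. They have the right size. However, they depend on the states of honest machines, so privacy says nothing about them.

**Alternative 2:** Draw one alternative schedule in advance and corrupt its participants. The coalition can then finish the protocol from round $t$ and from round $t-1$, and subtract the outputs. These differences are private, but they can be too large. If $\Phi$ behaves like a parity of all rounds, every difference is as large as $\Phi$ itself.

### 4.2 Simulated Futures

A little averaging repairs the second attempt. Fix an integer $1\le b\le T$ and draw a uniform set $J\subseteq[T]$ of size $b$. Draw one independent copy of $X_t$ for each $t\notin J$, and two for each $t\in J$. Call this collection the *pool* $\mathcal P$.

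Let $C$ be the union of the $T+b$ cohorts in the pool. It is independent of the real execution, and

$$\pi:=\mathbb P(i\notin C)=(1-p)^{T+b}.$$

Pick $\tilde X_t$ uniformly among the copies for round $t$, independently across rounds, and set

$$H_t=\Phi(X_0,\dots,X_t,\tilde X_{t+1},\dots,\tilde X_T).$$

Given the pool and the picks, $H_t$ is a function of the view of $C$. Indeed, the simulated rounds need only the public history and the states of machines in $C$ at time $t$.

Let $U_t$ be the average of $H_t-H_{t-1}$ over $T$ independent sequences of picks from the same pool. Computing it takes $2T$ runs of the protocol. These increments are almost as small as martingale increments (proof in Appendix D.1).

**Lemma 4.1.** $\displaystyle\sum_{t=1}^T\mathbb E\|U_t\|^2\le 8dT/b$.

### 4.3 Returning Machines

Machines in $C$ have no privacy, and honest machines never return in a simulated future. This appears to miss noise cancellation itself, which acts exactly when a machine returns.

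The next identity resolves the difficulty. The correlation with an honest machine's sample changes only in the real rounds where that machine participates (proof in Appendix D.2).

**Lemma 4.2.**
$$\Sigma=\frac1\pi\sum_{i=1}^M\ \sum_{1\le s\le t\le T}\mathbb E\big[\mathbb I\{i\in\mathcal M_t\setminus C\}\,\langle U_t,\zeta_{s,i}\rangle\big].$$

## 5. Optimal Rates with Partial Participation

### 5.1 Lower Bound

We now state the main result, with $T^*$ and $\Gamma$ as in (1) (proof in Appendix E.1).

**Theorem 5.1.** *For every $\gamma\in(0,\frac12)$ there is $c_0(\gamma)$ such that the following holds. Let $\rho\le1$ and $\delta\le1/(MT^2)$. Suppose that either*

1. *$c=M-1$, or*
2. *$c\ge c_0(\gamma)$ and $T+1\le(1-2\gamma)T^*$.*

*Then for every $(\rho,\delta,c)$-private protocol for the linear losses of Section 3, there is a distribution, common to all machines, on which*

$$\mathcal R=\Omega\left(GD\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{\rho n}\left(1+\sqrt{\frac{\gamma\,\Gamma}{(1+k)^3}}\right)\right\}\right).$$

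*The implied constant is absolute. The bound also holds under $(\epsilon,\delta)$-DP with $\epsilon=\rho$, even if privacy is required only against non-uniform tests that run the protocol $2T$ times and perform $O(dT)$ further arithmetic operations.*

*Proof Sketch.* Apply Lemma 2.2 to each term of Lemma 4.2. A cohort has about $m\pi$ honest members, each holding about $1+k$ samples. Each such sample has correlation $O(\rho\|U_t\|)$ with $U_t$. Taking $b\approx\gamma T/(1+k)$ keeps $|C|\le c$ with high probability. Cauchy–Schwarz and Lemma 4.1 then bound $\Sigma$, and Lemma 3.1 concludes. ∎

If $c\le\beta M$ for a fixed $\beta<1$, then in case 2 we have $k=O(1)$ and $\Gamma\ge(1-\beta)T$. The privacy term is then $\Omega(\sqrt{Td}/(\rho n))$, with no logarithmic loss. In general, $\Gamma\ge1$ forces $k\le\ln n$, so the factor $(1+k)^3$ is at most polylogarithmic.

The dealer may simulate any number of earlier rounds on other data. Hence the theorem also applies to a new task on a system that has been running for a long time.

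### 5.2 Matching Upper Bounds

The following protocols are assembled from known tools and allow heterogeneous data. They show that Theorem 5.1 has the right threshold and size (proof in Appendix E.2).

**Theorem 5.2.** *Let $\gamma\in(0,\frac12)$. Each of the following is achieved by a $(\rho,0,c)$-private protocol.*

*(a) For all $c$ and $T$,*
$$\mathcal R=O\Big(SD\Big(\frac1T+\frac1{\sqrt n}+\frac{\sqrt{Td}}{\rho n}\Big)\Big).$$

*(b) If $T\ge(1+2\gamma)T^*$ and $\min\{c,M-c\}\ge12\gamma^{-2}\ln n$, the trusted-server bound (2) holds up to a factor $O(1/\gamma)$. The same is true for every $c$ if $k\ge3\ln n$.*

*(c) For linear losses, all $c$, and $k\ge4$,*
$$\mathcal R=O\Big(GD\sqrt k\,\Big(\frac1{\sqrt n}+\frac{\sqrt{d\,(n(1-p)^T+k\log M)}}{\rho n}\Big)\Big).$$

Parts (a) and (b) match the first two rows of the table, apart from the optimization term $SD/T$ that is already present in (2). For the third row, use (b) when $k\ge3\ln n$, and otherwise the better of (a) and (c). When $k<4$, part (a) suffices because $\Gamma\ge T/256$.

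### 5.3 One Round of Lookahead

The lower bound does not come from corrupt cohorts or from a shortage of keys. To see this, we express the handover of Ball et al. (2024) and Bienstock et al. (2025) in our model (proof in Appendix E.3).

**Theorem 5.3.** *If $\mathcal M_{t+1}$ is already revealed in round $t$, then for every $T$ there is a $(\rho,\,T(c/M)^m,\,c)$-private protocol satisfying (2).*

For example, take $M$ large, $c=M/100$, $m\ge\ln M$ and $n\le M/400$. Both Theorem 5.1 and Theorem 5.3 apply with $\delta=1/(MT^2)$. Learning each cohort one round earlier therefore reduces the optimal privacy term by a factor of $\Theta(\sqrt T)$.

## 6. Conclusion

When a constant fraction of the machines collude, trusted-server accuracy becomes possible at the point where the distinct participants outnumber the colluders. When all other machines may collude, the number of machines that never appear governs the remaining noise. Neither limit can be avoided by cryptography.

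Some gaps remain. For unbounded $k$, our bounds differ by logarithmic factors. When $\Gamma\ll T$ below the threshold, we match the lower bound only for linear losses. The protocol of Theorem 5.2(b) has a setup of exponential size, and serves only to show that the threshold is sharp.

## A. Additional Theorems and Lemmas

We use standard facts about negative association (Joag-Dev & Proschan, 1983; Dubhashi & Ranjan, 1998). The membership indicators of a uniform subset of fixed size are negatively associated. So are those of a union of independent such subsets, and those of its complement. A sum $Z$ of negatively associated indicators with mean $\mu$ satisfies

$$\mathbb P(Z\ge x)\le e^{-(x-\mu)^2/(2x)}\quad(x\ge\mu),\qquad \mathbb P(Z\le x)\le e^{-(\mu-x)^2/(2\mu)}\quad(x\le\mu),$$

and $\mathbb P(Z\ge x)\le2^{-x}$ for $x\ge6\mu$.

**Lemma A.1.** *Let $\nu(t)$ be the number of distinct machines in $t$ independent cohorts, and let $\gamma\in(0,\frac12)$.*

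*(i) If $t\le(1-\gamma)T^*$, $T\le T^*$ and $c\ge c_0(\gamma)$, then $\mathbb P(\nu(t)>c)\le n^{-2}$.*

*(ii) If $t\ge(1+\gamma)T^*$, then $\mathbb P(\nu(t)\le c)\le\exp(-\gamma^2\min\{c,M-c\}/12)$.*

*Proof.* Write $\beta=c/M$ and $h=M-c$. The expected number of absent machines is $M(1-\beta)^{t/T^*}$.

(i) Since $-\ln(1-p)\ge p$, we have $n\le mT^*\le M\ln(M/h)$.

Suppose $\beta\le\frac12$, so that $n\le2c$. From $(1-\beta)^{-\gamma}\ge1+\gamma\beta$ we get $\mathbb E\nu(t)\le(1-\gamma/2)c$. The probability is therefore at most $e^{-\gamma^2c/8}$.

Suppose $\beta>\frac12$. Here $n\le M\ln M$, and the expected number of absent machines is at least $h(M/h)^\gamma\ge\max\{2^\gamma h,M^\gamma\}$. Fewer than $h$ are absent with probability at most $\exp(-(1-2^{-\gamma})^2M^\gamma/2)$.

Both bounds are at most $n^{-2}$ once $c$ is large in terms of $\gamma$.

(ii) If $\beta\le\frac12$, then $(1-\beta)^\gamma\le1-\gamma\beta$ gives $\mathbb E\nu(t)\ge(1+\gamma/2)c$, and the probability is at most $e^{-\gamma^2c/12}$. Otherwise, the expected number of absent machines is at most $2^{-\gamma}h\le(1-\gamma/2)h$, and the probability is at most $e^{-\gamma^2h/8}$. ∎

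## B. Proofs of Section 2

*Proof of Lemma 2.2.* Condition on a schedule outside the exceptional set. The Rényi bound of order 2 gives $\chi^2(V\|V')\le e^{\rho^2}-1\le4\rho^2$. By Cauchy–Schwarz, the conditional means of $A$ differ by at most $2\rho\sqrt{\mathbb E[A(V')^2\mid\mathcal M]}$. Exceptional schedules contribute at most $2\delta$.

For $(\epsilon,\delta)$-DP, write $A=A^+-A^-$. The two tests give

$$\mathbb EA^+(V)\le e^\epsilon\,\mathbb EA^+(V')+\delta,\qquad \mathbb EA^-(V)\ge e^{-\epsilon}\,\mathbb EA^-(V')-\delta .$$

Hence $\mathbb EA(V)-\mathbb EA(V')\le(e^\epsilon-1)\mathbb E|A(V')|+2\delta$. Now use $e^\epsilon-1\le2\epsilon$ and the conditional Jensen inequality. ∎

## C. Proofs of Section 3

*Proof of Lemma 3.1.* Let $g(\theta)=\mathbb E_\theta\Phi$, which is a polynomial in $\theta$. Differentiating the likelihood of the samples that are received gives

$$(1-\theta_j^2)\,\partial_jg_j(\theta)=\sum_{s,i}\mathbb E_\theta\big[\Phi_j\,\mathbb I\{i\in\mathcal M_s\}\,(z_{s,i}-\theta)_j\big].$$

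Draw $\theta$ uniformly from $[-\tau,\tau]^d$, where $\tau=\frac12\min\{1,d/\Lambda\}$. Integration by parts gives

$$\mathbb E[\theta_jg_j]=\tfrac12\,\mathbb E[(\tau^2-\theta_j^2)\,\partial_jg_j].$$

Apply the hypothesis with $w_j=(1-\theta_j^2/\tau^2)/(1-\theta_j^2)\in[0,1]$. This yields $\mathbb E\langle\theta,g(\theta)\rangle\le\tau^2\Lambda/2$.

The excess loss at $\theta$ equals $\frac{GD}{2d}(\|\theta\|_1-\langle\theta,g(\theta)\rangle)$. Its average is therefore at least

$$\frac{GD}{2d}\Big(\frac{d\tau}2-\frac{\tau^2\Lambda}2\Big)\ge\frac{GD\tau}8. \qquad ∎$$

## D. Proofs of Section 4

### D.1 Proof of Lemma 4.1

Condition on $X_0$ and take the Efron–Stein decomposition $\Phi=\sum_{B\subseteq[T]}\Phi_B$. Here $\Phi_B$ depends only on $(X_u)_{u\in B}$ and has mean zero in each of these arguments. With $e_B=\mathbb E\|\Phi_B\|^2$, we have $\sum_Be_B=\mathbb E\|\Phi\|^2\le d$.

Condition also on $J$. Let $\Phi_{B,t}$ be $\Phi_B$ evaluated at the real $X_u$ for $u\le t$, and averaged over the pool for $u>t$. The exact average of $H_t-H_{t-1}$ over all picks is

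$$\bar U_t=\sum_{B\ni t}(\Phi_{B,t}-\Phi_{B,t-1}).$$

Each $\Phi_{B,t}$ is an average of $2^{|B\cap J\cap(t,T]|}$ terms, each with second moment $e_B$. Any two distinct terms in the expansion of $\bar U_t$ use different sets of independent variables. One of them therefore has an argument that the other lacks, and integrating over that argument shows that they are orthogonal. Hence

$$\mathbb E\big[\|\bar U_t\|^2\mid J\big]=\sum_{B\ni t}\Big(2^{-|B\cap J\cap(t,T]|}+2^{-|B\cap J\cap[t,T]|}\Big)e_B\le2\sum_{B\ni t}2^{-|B\cap J\cap(t,T]|}\,e_B .$$

By negative association, $\mathbb E\,2^{-|F\cap J|}\le(1-\frac b{2T})^{|F|}$ for every fixed set $F$. As $t$ runs over $B$, the sizes $|B\cap(t,T]|$ take each of the values $0,\dots,|B|-1$ once. Therefore

$$\sum_t\mathbb E\|\bar U_t\|^2\le2\sum_Be_B\sum_{j\ge0}\Big(1-\frac b{2T}\Big)^j\le\frac{4dT}b .$$

Finally, $U_t$ averages $T$ conditionally independent vectors with mean $\bar U_t$ and squared norm at most $4d$. So $\mathbb E\|U_t\|^2\le\mathbb E\|\bar U_t\|^2+4d/T$. Summing over $t$ and using $b\le T$ proves the lemma. ∎

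### D.2 Proof of Lemma 4.2

Fix $i$ and $s$, and condition throughout on $i\notin C$. This does not change the law of the real variables. It makes $\tilde X_1,\dots,\tilde X_T$ independent, with $\tilde X_t$ distributed as $X_t$ given $i\notin\mathcal M_t$.

The vector $\zeta_{s,i}$ is a mean-zero function of $X_s$, and $H_{s-1}$ is independent of $X_s$. Since $H_T=\Phi$,

$$\mathbb E\langle\Phi,\zeta_{s,i}\rangle=\sum_{t=s}^T\mathbb E\big[\langle H_t-H_{t-1},\zeta_{s,i}\rangle\mid i\notin C\big].$$

We claim that the event $i\notin\mathcal M_t$ contributes zero to term $t$.

- For $t=s$, the vector $\zeta_{s,i}$ vanishes on this event.
- For $t>s$, conditioning on this event makes $X_t$ and $\tilde X_t$ i.i.d. and independent of the other arguments. Swapping them exchanges $H_t$ with $H_{t-1}$ and leaves $\zeta_{s,i}$ unchanged.

We may therefore insert $\mathbb I\{i\in\mathcal M_t\}$ in term $t$. By linearity, we may also replace $H_t-H_{t-1}$ by $U_t$. Write the conditional expectation as $\pi^{-1}\mathbb E[\mathbb I\{i\notin C\}\,\cdot\,]$ and sum over $i$ and $s$. ∎

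## E. Proofs of Section 5

### E.1 Proof of Theorem 5.1

**The coalition.** Take $b=\lceil\gamma T/(1+k)\rceil$. Then $b\le1+1/p$, and $p\le\frac12$ gives $(1-p)^b\ge\frac18$. Thus

$$\pi\ge\tfrac18(1-p)^T,\qquad T/b\le(1+k)/\gamma. \tag{3}$$

We also have

$$\mathbb P(i\notin C,\ |C|>c)\le\pi n^{-2}. \tag{4}$$

In case 1 the event is empty. In case 2, symmetry shows that its probability is $\mathbb E[(1-|C|/M)\,\mathbb I\{|C|>c\}]$. One factor decreases in $|C|$ and the other increases, so this is at most $\pi\,\mathbb P(|C|>c)$. Since $T+b\le(1+\gamma)(T+1)\le(1-\gamma)T^*$, Lemma A.1(i) gives (4).

**One sample.** Fix $i$ and $s\le t$, and define

$$A=\mathbb I\{i\in\mathcal M_t\}\langle U_t,\zeta_{s,i}\rangle,\qquad I=\mathbb I\{i\in\mathcal M_s\cap\mathcal M_t\},\qquad u_t^2=\mathbb E\big[\|U_t\|^2\mid\mathcal P,\mathcal M\big].$$

Then $|A|\le4dI$. Let $z'$ be an independent copy of $z_{s,i}$. Let $U_t'$ be computed from the execution in which $z'$ replaces $z_{s,i}$. Define $A'$ using $U_t'$ and the *original* $\zeta_{s,i}$.

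Given $(\mathcal P,\mathcal M)$, the vector $U'_t$ is independent of $z_{s,i}$ and has the same law as $U_t$. Under the same conditioning, the coordinates of $\zeta_{s,i}$ are independent and centered, with variance at most 1. Hence

$$\mathbb E[A'\mid\mathcal P,\mathcal M]=0,\qquad \mathbb E[A'^2\mid\mathcal P,\mathcal M]\le I\,u_t^2. \tag{5}$$

Now fix the pool, the picks, all real datasets and $z'$. These are independent of the real schedule, setup and coins. Once they are fixed, $C$ is a fixed coalition. If $i\notin C$, then $A$ and $A'$ are the same function applied to its views on two neighboring datasets. This function is computed by $2T$ runs of the protocol and $O(dT)$ arithmetic operations.

When also $|C|\le c$, apply Lemma 2.2 to $A/(4d)$. Averaging over the fixed variables, with Jensen's inequality and (5), gives

$$\mathbb E\big[A\,\mathbb I\{i\notin C,\ |C|\le c\}\big]\le2\rho\,\mathbb E\big[\mathbb I\{i\notin C\}\,I\,u_t\big]+8d\delta\pi .$$

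By (4) and the independence of $C$ and $\mathcal M$, the event $\{i\notin C,\ |C|>c\}$ contributes at most $4d\pi n^{-2}\,\mathbb EI$.

**Summing.** There are at most $MT^2$ triples $(i,s,t)$. Their values of $\mathbb EI$ sum to $n(1+(T-1)p/2)\le n^2$. Put $W_t=\sum_{i\in\mathcal M_t\setminus C}N_{t,i}$. Lemma 4.2 and $\delta\le1/(MT^2)$ yield

$$\Sigma\le12d+\frac{2\rho}\pi\sum_t\mathbb E[W_tu_t]. \tag{6}$$

Given $\mathcal M_t$ and $C$, each $N_{t,i}$ with $i\in\mathcal M_t$ is distributed as $1+\mathrm{Bin}(t-1,p)$. Its second moment is at most $(2+k)^2$. Minkowski's inequality, followed by the negative correlation of the events $\{i\notin C\}$, gives

$$\mathbb EW_t^2\le(2+k)^2\,\mathbb E|\mathcal M_t\setminus C|^2\le(2+k)^2(m\pi+m^2\pi^2).$$

By (3),

$$\frac1{\pi^2}\sum_t\mathbb EW_t^2\le(2+k)^2n^2\Big(\frac1{n\pi}+\frac1T\Big)\le\frac{36(1+k)^2n^2}\Gamma .$$

Lemma 4.1 and (3) give $\sum_t\mathbb Eu_t^2\le8d(1+k)/\gamma$. Applying Cauchy–Schwarz in (6), we obtain

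$$\Sigma\le12d+34\,\rho n\sqrt{\frac{(1+k)^3d}{\gamma\Gamma}} . \tag{7}$$

**The standard terms.** The vectors $\zeta_{s,i}$ are orthogonal in $L^2$, so Cauchy–Schwarz gives $\Sigma\le d\sqrt n$. Applying the resampling argument above directly to $\langle\Phi,\zeta_{s,i}\rangle$, with the empty coalition, gives $\Sigma\le2\rho n\sqrt d+4d$.

These two bounds and (7) hold for all $\theta$ and $w$. Applying Lemma 3.1 with the smallest of the three proves the theorem. ∎

### E.2 Proof of Theorem 5.2

**(a) Independent noise.** Each round publishes the cohort's average gradient at the current iterate, plus $\mathcal N(0,(2G/(m\rho))^2I_d)$. The server runs SGD. Every sample enters one Gaussian release of sensitivity $2G/m$, and machines store nothing. The view is therefore $\rho^2/2$-zCDP for every schedule.

The gradient estimates are unbiased, with variance $O(G^2/m+G^2d/(m\rho)^2)$. The SGD bound of Section 2.3 gives the claim.

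**(b) Delayed opening.** We combine a one-time truth table (Ishai et al., 2013) with threshold sharing (Shamir, 1979). Let $T_0=\lfloor\gamma T/3\rfloor$. If $T_0=0$ the claim is trivial, so assume $T_0\ge1$, which gives $T_0\ge\gamma T/6$.

Identify $\mathcal Z$ with a cyclic group. The dealer gives machine $i$ independent uniform pads $v_{t,i}$ for $t\le T_0$. In the first $T_0$ rounds, participants publish $z_{t,i}+v_{t,i}$. Call these messages, together with their schedule, the *record*.

During setup, the dealer does the following for every possible record:

1. Remove the pads and run the trusted-server algorithm for $T_0$ rounds with fresh coins.
2. Round the output to a finite $(D/n)$-net of $\mathcal K$, and encode it in a finite field with more than $M$ elements.
3. Share this entry among all machines, using an independent random polynomial of degree at most $c$.

After round $T_0$, each participant publishes its share of the entry for the actual record. The server recovers this entry once $c+1$ distinct machines have done so.

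*Privacy.* Fix the schedule and $C$. The entry for the actual record is the rounded output of the trusted algorithm on the true data, and its law does not depend on the pads. The masked samples of honest machines are uniform, and independent of this entry and of the coalition's pads. The coalition's shares of all other entries are uniform and independent of everything else. The view can thus be generated from one $\rho^2/2$-zCDP output and the coalition's own data.

*Accuracy.* Under the first hypothesis, $T-T_0\ge(1-\gamma/3)(1+2\gamma)T^*\ge(1+\gamma)T^*$. By Lemma A.1(ii), recovery fails with probability at most $1/n$. If instead $k\ge3\ln n$, it fails with probability at most $Me^{-2k/3}\le1/n$. Failure and rounding together cost $O(GD/n)$. Now apply (2) with $T_0$ rounds.

**(c) Small groups.** This is a one-level version of the grouping of Chan et al. (2012), with the noise supplied by the dealer. Write the losses as $\langle x,z\rangle$ with $\|z\|\le G$, and let $\mu$ be the population mean. Minimizing $\langle x,\hat\mu\rangle$ has excess loss at most $D\|\hat\mu-\mu\|$.

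Let $a=\lceil12(M(1-p)^T+\log_2M)\rceil$. If $a>M$, then $k\ge4$ forces $M=O(1)$, and the claim is trivial. Otherwise, the dealer publishes $a$ disjoint uniformly random groups of size $g=\lfloor M/a\rfloor\ge M/(2a)$.

For each group, the dealer draws $Y\sim\mathcal N(0,(2G/\rho)^2I_d)$ and gives the members uniform additive shares $v_i$ of $Y$ in $(\mathbb R/Q\mathbb Z)^d$. At its first participation, a member publishes its sample plus $v_i$. For every group whose members all appear, the server recovers the sum of their samples plus $Y$. Choose $Q$ so large that the probability of any wraparound is at most $1/M$.

*Privacy.* Any $g-1$ shares are independent of $Y$. Given all other shares and samples, a machine's message is therefore a post-processing of $z+Y$, which is $\rho^2/2$-zCDP.

*Accuracy.* By Appendix A, fewer than $a/2$ machines are absent, except with probability $1/M$. Condition on the number $\ell\ge a/2$ of complete groups. By symmetry, their union is a uniform set of $\ell g\ge M/4$ machines. Let $\hat\mu$ be the total of their noisy sums, before modular reduction, divided by $\ell g$. Then

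$$\mathbb E\|\hat\mu-\mu\|^2=O\Big(\frac{G^2}{\ell g}+\frac{G^2d}{\rho^2\ell g^2}\Big)=O\Big(\frac{G^2}M+\frac{G^2da}{\rho^2M^2}\Big).$$

The two failure events cost $O(GD/M)$. Substituting $M=n/k$ gives the claim. ∎

### E.3 Proof of Theorem 5.3

Fix $Q>2ST$. For every $t$ and every ordered pair $(i,j)$, including $i=j$, the dealer gives machines $i$ and $j$ an independent uniform pad $K_{t,i,j}\in(\mathbb R/Q\mathbb Z)^d$.

Round $t$ performs one step of the trusted-server algorithm. For $t<T$, it publishes the next iterate and

$$q_t+\sum_{i\in\mathcal M_t}\ \sum_{j\in\mathcal M_{t+1}}K_{t,i,j}\pmod Q .$$

The next cohort jointly holds all these pads, so the next round function recovers $q_t$. The iterates are exactly those of the trusted algorithm, and (2) holds.

For a fixed $C$, the probability that some cohort lies inside $C$ is at most $T(c/M)^m$. On every other schedule, each displayed message contains a pad that $C$ does not hold and that appears in no other message. These messages are then uniform, and independent of the iterates and of the coalition's own pads. The view is a post-processing of the iterates and the coalition's data, and is therefore $\rho^2/2$-zCDP. ∎
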